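\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{How Many Eigenvalues Can the Eigenpair-wise\\ Augmented Subspace Method Reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenpair-wise augmented subspace method computes each eigenpair separately,
from a fixed coarse space and one fine function. We ask how many eigenvalues a
given coarse space can serve. Consider a second order elliptic problem in
dimension $d=2,3$ with elementwise constant coefficients, a quasi-uniform coarse
space of degree $p$ and dimension $N_H$, and a fine space that resolves element
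bubbles. If the $(i-1)$-th coarse eigenvalue is not below the $i$-th fine
eigenvalue, and the latter differs from its predecessor, then for almost every
initial guess the iteration does not converge to an associated eigenfunction.
This holds for exact linear solves and for every fixed symmetric positive definite
solver. Consequently, at most $CN_H^{2p/(d+2p)}$ distinct eigenvalues can be reached
from a set of initial guesses of positive measure. The exponent is attained on
cubes with suitable constant coefficients. For $p=1$, the same bound applies to the
number of stable batches into which the resolved part of the spectrum can be cut.
\end{abstract}

\section{Introduction}
When many eigenpairs of a discretized elliptic operator are wanted, much of the
work goes into keeping the approximations orthogonal on the fine grid. The
augmented subspace method, which grew out of the multilevel correction scheme
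\cite{LinXie}, offers a way to avoid this. One step solves a linear boundary value
problem in a fine space $V_h$, adds the solution to a fixed coarse space $V_H$, and
solves the small eigenvalue problem on the enlarged space. In the eigenpair-wise
version of Xu, Xie and Zhang \cite{XXZ}, every eigenpair has its own iteration and
the iterations never communicate. The package PASE \cite{PASE} applies this idea
to batches of consecutive eigenpairs.

Dang, Wang, Xie and Zhou \cite{DWXZ} proved that one step reduces the error by a
factor $O(H^2)$ under full elliptic regularity, with a constant depending on the
eigenvalue and its separation from the others. Their estimate and those in
\cite{XXZ,PASE} give sufficient conditions for convergence. So does the analysis
of related multigrid and two-level eigensolvers \cite{Hackbusch,CMM,LiangXu}, and
the admissible coarse mesh size of a multigrid eigensolver is studied
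experimentally in \cite{BBS}. None of these results limits the number of
eigenvalues that one coarse space can serve. The practical advice in
\cite[Remark 3.1]{XXZ} is to use a coarse mesh with just more elements than there
are wanted eigenpairs. We know of no earlier necessary condition for convergence
of the augmented subspace method.

This paper gives such a condition and determines what it costs. Let $\bar\lambda_j$
and $\lambda_{j,H}$ be the fine and coarse eigenvalues. Call a fine eigenvalue
\emph{reachable} if the iteration can converge to one of its eigenfunctions from a
set of initial guesses of positive measure. Suppose that
$\bar\lambda_{i-1}<\bar\lambda_i$ and that no eigenfunction of $\bar\lambda_i$ lies
in $V_H$. We show in Theorem \ref{thm:criterion} that $\bar\lambda_i$ is reachable
only if
\begin{equation}\label{eq:main}
\lambda_{i-1,H}<\bar\lambda_i .
\end{equation}
Conversely, if $\bar\lambda_i$ is simple and \eqref{eq:main} holds, a suitably
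damped iteration converges locally. We also find the exact local convergence factor.

Now let $V_H$ have degree $p$ and dimension $N_H$ on a quasi-uniform mesh, let the
coefficients be constant on coarse elements, and let $V_h$ resolve the element
bubbles (assumptions (A1) and (A2) below). Theorem \ref{thm:count} states that
\[
\#\{\text{distinct reachable eigenvalues}\}\le C\,N_H^{2p/(d+2p)} .
\]
Theorem \ref{thm:sharp} shows that the exponent is attained. With linear coarse
elements, $m$ distinct eigenvalues therefore require $N_H\gtrsim m^2$ in two
dimensions and $N_H\gtrsim m^{5/2}$ in three. For linear coarse elements, Theorem
\ref{thm:batch} gives the same bound for the number of stable batches below a fixed
multiple of $H^{-2}$. These results concern convergence of the iteration on a fixed
fine space, with an exact or a fixed symmetric positive definite linear solver.
They do not rule out convergence from special initial guesses, or an improvement in
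accuracy during the first few steps.

Several ingredients have a history. For the Helmholtz equation it is known that
a coarse grid correction points the wrong way when an eigenvalue changes sign
between grids \cite{EEO}, and \eqref{eq:main} reflects the same mechanism. The
passage from local instability to a statement about almost every initial guess
follows the pattern of \cite{Lee}. We prove it directly, since our iteration is
multivalued and need not be differentiable at the eigenfunction. Lower bounds for
polynomial approximation and for eigenvalue errors are given in
\cite{LXX,XieZhang,Galkowski}. We need one that compares two discrete spaces and is
uniform in the index, and we obtain it with the bubble functions of a posteriori
analysis \cite{Verfurth}. The sharpness proof uses a simple form of the averaging
over quadratic forms in \cite{Sarnak}.

Section 2 sets up the discretization and bounds the coarse eigenvalue errors from
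below. Section 3 derives the convergence condition. Section 4 combines the two to
count reachable eigenvalues and stable batches, and Section 5 concludes.

\section{Discretization by finite element method}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope and
$V=H_0^1(\Omega)$. Put
\[
a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega\rho uv,
\]
where the symmetric matrix $\mathcal A$ and the scalar $\rho$ are bounded and
uniformly positive. The induced norms are $\|\cdot\|_a$ and $\|\cdot\|_b$, and
$\|\cdot\|_0$ is the $L^2$ norm. We consider the problem
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v)\qquad\forall v\in V,
\end{equation}
with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and eigenfunctions $u_j$.

Let $V_H\ne\{0\}$ be the Lagrange space of degree $p\ge1$ on a shape-regular,
quasi-uniform simplicial mesh $\mathcal T_H$, so that $N_H=\dim V_H\approx H^{-d}$.
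Let $V_H\subset V_h\subset V$ with $N_H+2\le\dim V_h<\infty$. The eigenpairs of
\eqref{eq:evp} restricted to $V_h$ are $(\bar\lambda_j,\bar u_j)$, and the
eigenvalues on $V_H$ are $\lambda_{j,H}$. We set $\bar\lambda_0=\lambda_{0,H}=0$, and
$\lambda_{j,H}=\infty$ for $j>N_H$. Comparison with a cube, the min-max principle
and the inverse inequality give
\begin{equation}\label{eq:basic}
j^{2/d}\lesssim\lambda_j\le\bar\lambda_j\le\lambda_{j,H},\qquad
\|v\|_a^2\le C_0H^{-2}\|v\|_b^2\quad\forall v\in V_H .
\end{equation}
Define $T:V_h\to V_h$ by $a(Tf,v)=b(f,v)$ for all $v\in V_h$. It is self-adjoint and
positive definite in both inner products, with eigenvalues $1/\bar\lambda_j$. Unless
stated otherwise, orthogonality and projections refer to $a(\cdot,\cdot)$.

The finite element results use two assumptions.
\begin{itemize}
\item[(A1)] $\mathcal A$ and $\rho$ are constant on each $K\in\mathcal T_H$.
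\item[(A2)] For each $K\in\mathcal T_H$ and each polynomial $\psi$ of degree at most
$p$ there is $\phi\in V_h$, vanishing outside $K$, with
\[
\int_K\rho\psi\phi\gtrsim\|\psi\|_{0,K}^2,\qquad
\|\phi\|_{0,K}+H\|\nabla\phi\|_{0,K}\lesssim\|\psi\|_{0,K}.
\]
\end{itemize}
Constants in this section and in Section 4 may depend on $\Omega$, $p$, the
coefficient bounds, the mesh regularity and the constants in (A2). They do not
depend on $H$, on $\dim V_h$ or on the index of an eigenvalue.

\begin{remark}
Let $\chi_K$ be the product of the barycentric coordinates of $K$. If $V_h$ contains
the elements of degree $p+d+1$ on $\mathcal T_H$, then (A2) holds with
$\phi=\chi_K\psi$. If $V_h$ contains the linear elements on a shape-regular
refinement with $h/H$ below a fixed constant, take the nodal interpolant of
$\chi_K\psi$. For $d=2$, $p=1$ and constant $\rho$, two regular refinements suffice.
Indeed, they produce three non-collinear interior nodes $x_s$ whose hat functions
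$\varphi_s$ are even about $x_s$, and $\phi=\sum_s\psi(x_s)\varphi_s$ satisfies
$\int\psi\phi=\sum_s\psi(x_s)^2\int\varphi_s$. Thus (A1) and (A2) cover both kinds of
fine space tested in \cite{DWXZ}.
\end{remark}

The first lemma says that a coarse function cannot have a very small fine residual.

\begin{lemma}\label{lem:residual}
Assume (A1) and (A2). For $0<\lambda\le C_0H^{-2}$ and $v\in V_H$,
\begin{equation}\label{eq:residual}
\|(I-\lambda T)v\|_a^2\gtrsim(\lambda H^2)^p\min\{\|v\|_a^2,\lambda\|v\|_b^2\}.
\end{equation}
In particular, $V_H$ contains no eigenfunction of $T$.
\end{lemma}
\begin{proof}
On each element put $D=-\rho^{-1}\operatorname{div}(\mathcal A\nabla\,\cdot)$ and
$\psi=(\lambda-D)v$. Let $\phi$ be the sum of the functions given by (A2).
Integration by parts yields
\[
-a((I-\lambda T)v,\phi)=\lambda b(v,\phi)-a(v,\phi)=b(\psi,\phi)\gtrsim\|\psi\|_0^2 .
\]
Since $\|\phi\|_a\lesssim H^{-1}\|\psi\|_0$, we obtain
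$\|(I-\lambda T)v\|_a\gtrsim H\|\psi\|_0$.

The operator $D$ lowers the degree by two, so
$v=\sum_{s\ge0}\lambda^{-s-1}D^s\psi$ is a finite sum on each element. Put
$\kappa=\lambda H^2\le C_0$. If $p$ is odd, only $s\le(p-1)/2$ contributes, and
inverse inequalities give
\[
\lambda^{1/2}\|v\|_b\lesssim\lambda^{-1/2}\kappa^{-(p-1)/2}\|\psi\|_0
=\kappa^{-p/2}H\|\psi\|_0 .
\]
If $p$ is even, only $s\le p/2-1$ contributes to $\nabla v$, so
\[
\|v\|_a\lesssim\lambda^{-1}H^{-1}\kappa^{1-p/2}\|\psi\|_0=\kappa^{-p/2}H\|\psi\|_0 .
\]
This proves \eqref{eq:residual}. By \eqref{eq:basic}, an eigenfunction in $V_H$ would
have $\lambda\le C_0H^{-2}$, and it would violate \eqref{eq:residual}.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). There is $c_1>0$ such that
\begin{equation}\label{eq:lower}
\lambda_{j,H}\ge\bar\lambda_j\big(1+c_1(\bar\lambda_jH^2)^p\big),\qquad1\le j\le N_H .
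\end{equation}
\end{theorem}
\begin{proof}
Put $\lambda=\bar\lambda_j\le C_0H^{-2}$. In the span of the first $j$ coarse
eigenfunctions choose $v$ orthogonal to $\bar u_1,\dots,\bar u_{j-1}$ with
$\|v\|_a=1$. Then $\beta=\lambda\|v\|_b^2$ lies in $[\lambda/\lambda_{j,H},1]$. On
$\spn\{\bar u_j,\bar u_{j+1},\dots\}$ we have $0\le I-\lambda T\le I$. Hence
\[
1-\beta=a((I-\lambda T)v,v)\ge\|(I-\lambda T)v\|_a^2\ge c_1(\lambda H^2)^p\beta
\]
by Lemma \ref{lem:residual}. Therefore
$\lambda_{j,H}/\lambda\ge1/\beta\ge1+c_1(\lambda H^2)^p$.
\end{proof}

\section{Augmented subspace method and its convergence condition}
This section is algebraic: $V_H$ may be any subspace of $V_h$ of codimension at least
two. All data are fixed, and constants may depend on them. Let $P$ be the projection
onto $V_H$, and put $Q=I-P$ and $X=QV_h$. The projection onto any other subspace $S$
is written $P_S$. For $x\ne0$ define the Rayleigh quotient and the residual
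\[
\theta(x)=\frac{\|x\|_a^2}{\|x\|_b^2},\qquad r(x)=x-\theta(x)Tx .
\]
Fix an operator $B$ on $V_h$ that is self-adjoint and positive definite with respect
to $a(\cdot,\cdot)$.

\begin{algorithm}[ht]
\caption{Eigenpair-wise augmented subspace method}\label{alg}
Given $w^{(1)}\in V_h\setminus V_H$, repeat for $\ell=1,2,\dots$:
\begin{enumerate}
\item Choose an eigenfunction $x^{(\ell)}\notin V_H$ of problem \eqref{eq:evp}
restricted to $V_H+\spn\{w^{(\ell)}\}$.
\item Set $w^{(\ell+1)}=x^{(\ell)}-Br(x^{(\ell)})$.
\end{enumerate}
\end{algorithm}

For $B=I$, Step 2 solves the boundary value problem
$a(w,v)=\theta(x)b(x,v)$ on $V_h$ exactly, as in \cite[Algorithm 2]{DWXZ}. A fixed
number of convergent symmetric multigrid cycles started from $x$ gives $B=I-E$, where
$E$ is their error operator. We exclude the choice $x^{(\ell)}\in V_H$, which would
discard all fine information. The residual $r=r(x^{(\ell)})$ is orthogonal to $V_H$
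and to $x^{(\ell)}$. So either $r=0$ or $a(w^{(\ell+1)},r)=-a(Br,r)<0$, and in both
cases $w^{(\ell+1)}\notin V_H$.

A \emph{run} is any sequence produced by Algorithm \ref{alg}, with arbitrary choices
in Step 1. The \emph{standard rule} of \cite{XXZ,DWXZ} chooses the normalized
eigenfunction with the largest component along $w^{(\ell)}$. An eigenvalue $\lambda$
is \emph{reachable} if there is a set of $w^{(1)}$ of positive outer Lebesgue measure
from which some run converges in direction to an eigenfunction of $\lambda$. A simple
eigenvalue is \emph{attracting} if the standard rule gives such convergence for all
$w^{(1)}$ near its eigenfunction. Attracting eigenvalues are reachable.

For the rest of this section let $\lambda=\bar\lambda_i>\bar\lambda_{i-1}$ have
eigenspace $M$, and assume that
\begin{equation}\label{eq:transversal}
M\cap V_H=\{0\}.
\end{equation}
Put $L=I-\lambda T$, and let $L^{-1}$ be its inverse on $M^\perp$. Define
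\[
Z=(V_H+M)^\perp,\qquad G=P_ZL^{-1}|_Z,\qquad B_Z=P_ZB|_Z .
\]
Then $X=Z\oplus QM$ and $\dim X=\dim Z+\dim M$. Choose a basis $z_j$ of $Z$ with
$Gz_j=g_jB_Zz_j$, and set
\[
\gamma=\max_j|1-1/g_j|\in[0,\infty].
\]
Thus $\gamma>1$ exactly when some $g_j<1/2$, and $\gamma<1$ exactly when $G>B_Z/2$.

The operator $PT$ is the coarse solution operator. It is $b$-self-adjoint, and its
nonzero eigenvalues are the $1/\lambda_{j,H}$. For $t>0$ let $\nu(t)$ be the number of
eigenvalues of $(1-t)T+tPT$ larger than $1/\lambda$. Equivalently, $\nu(t)$ is the
index (the number of negative squares) of the quadratic form
\begin{equation}\label{eq:K}
\mathcal K_t(f)=\|f\|_b^2-\lambda\|PTf\|_a^2+(t-1)\lambda\|QTf\|_a^2,\qquad f\in V_h .
\end{equation}
In particular, $\nu(1)=\#\{j\ge1:\lambda_{j,H}<\lambda\}$. The next lemma is an
inertia count of Birman--Schwinger type.

\begin{lemma}\label{lem:inertia}
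For $t>0$, exactly $i-1-\nu(t)$ eigenvalues of $G$ lie in $(-\infty,1-1/t]$.
\end{lemma}
\begin{proof}
Put $S=(\lambda T)^{-1}-I$. It has kernel $M$ and index $i-1$, and its inverse on
$M^\perp$ is $L^{-1}-I$. We compute in two ways the index of
\[
F(y,z)=a(Sy,y)+2a(y,z)-t^{-1}\|z\|_a^2,\qquad(y,z)\in V_h\times X .
\]
First, $F(Tf,z)=\lambda^{-1}\mathcal K_t(f)-t^{-1}\|z-tQTf\|_a^2$, so the index is
$\nu(t)+\dim X$.

Second, write $y=\xi+y_\perp$ with $\xi\in M$ and $y_\perp\in M^\perp$, and put
$z_\perp=z-P_Mz$. Completing the square in $y_\perp$ splits off a form of index $i-1$
and leaves
\[
2a(\xi,z)-a((L^{-1}-I)z_\perp,z_\perp)-t^{-1}\|z\|_a^2 .
\]
By \eqref{eq:transversal}, the pairing of $M$ with $QM$ is nondegenerate. Shifting
$\xi$ by a linear function of $z$ therefore absorbs into $2a(\xi,z)$ all other terms
that involve the $QM$ component of $z$. What remains is the direct sum of a form of
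index $\dim M$ on $M\times QM$ and the form $-a(Gz-(1-1/t)z,z)$ on $Z$. If $n_+$
eigenvalues of $G$ exceed $1-1/t$, we conclude that
\[
\nu(t)+\dim X=i-1+\dim M+n_+ .
\]
Hence $\dim Z-n_+=i-1-\nu(t)$.
\end{proof}

The following lemma takes the place of the center-stable manifold theorem. It allows
$g_j=0$.

\begin{lemma}\label{lem:cone}
Let $g_1,\dots,g_n\in\mathbb R$ and $C>0$. There are $\epsilon,C'>0$ with the following
property. Suppose that bounded sequences $\sigma^{(\ell)}\in\mathbb R^n$ and
$\xi^{(\ell)}$ in a normed space satisfy, for all $j$ and $\ell\ge1$,
\begin{align*}
|g_j\sigma_j^{(\ell+1)}-(g_j-1)\sigma_j^{(\ell)}|&\le\epsilon(e_\ell+e_{\ell+1}),\\
|\xi^{(\ell+1)}-\xi^{(\ell)}|&\le C(|\sigma^{(\ell)}|+|\sigma^{(\ell+1)}|)
+\epsilon(e_\ell+e_{\ell+1}),
\end{align*}
where $e_\ell=|\sigma^{(\ell)}|+|\xi^{(\ell)}|$. Then
$e_1\le C'(|\sigma_-^{(1)}|+|\xi^{(1)}|)$, where $\sigma_-$ consists of the components
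with $g_j\ge1/2$.
\end{lemma}
\begin{proof}
Use the maximum norm on $\mathbb R^n$, and let $\sigma_+$ consist of the other
components. For these, $|g_j|\le q_0|1-g_j|$ with some $q_0<1$. For the components of
$\sigma_-$ we have $|g_j-1|\le g_j$. Choose $\tau>1$ with $\tau q_0<1$. For a bounded
sequence put $[y]=\sup_\ell\tau^{-\ell}|y^{(\ell)}|$, and let
$E=[\sigma_+]+[\sigma_-]+[\xi]$. Solve the first inequality for $\sigma_+^{(\ell)}$ and
for $\sigma_-^{(\ell+1)}$, and the second for $\xi^{(\ell+1)}$. Taking weighted suprema
gives
\begin{align*}
(1-\tau q_0)[\sigma_+]&\lesssim\epsilon E,\\
(1-1/\tau)[\sigma_-]&\lesssim|\sigma_-^{(1)}|+\epsilon E,\\
(1-1/\tau)[\xi]&\lesssim|\xi^{(1)}|+[\sigma_+]+[\sigma_-]+\epsilon E .
\end{align*}
For small $\epsilon$ these imply $E\lesssim|\sigma_-^{(1)}|+|\xi^{(1)}|$. Finally,
$e_1\le\tau E$.
\end{proof}

Step 1 depends on $w^{(\ell)}$ only through the direction of $Qw^{(\ell)}$. Call
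$z\in X\setminus\{0\}$ a \emph{predecessor} of $z'$ if the problem on $V_H+\spn\{z\}$
has an eigenfunction $x$ with $Qx=z$ and $Q(x-Br(x))=z'$.

\begin{lemma}\label{lem:null}
The predecessors of the points of a null subset of $X$ form a null set.
\end{lemma}
\begin{proof}
Put $L_\theta=I-\theta T$ and $\Phi_\theta=PL_\theta+Q-QBQL_\theta$. If $x,z,z'$ are as
above and $\theta=\theta(x)$, then
\[
PL_\theta x=0,\qquad a(L_\theta x,x)=0,\qquad\Phi_\theta x=z'\ne0 .
\]
The operator $\Phi_\theta$ is affine in $\theta$ with invertible leading coefficient
$(QBQ-P)T$. So it is invertible outside a finite set $\Theta$.

Suppose that $\theta\notin\Theta$. Then $\theta$ is a zero of the rational function
\[
F(\theta,z')=a(L_\theta\Phi_\theta^{-1}z',\Phi_\theta^{-1}z').
\]
As $\theta\to\infty$, the vector $\theta\Phi_\theta^{-1}z'$ has a limit $x_\infty\ne0$,
and $\theta F(\theta,z')\to-\|x_\infty\|_b^2$. Thus $F(\cdot,z')$ is not identically
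zero, and each of its zeros is a simple zero of some $\partial_\theta^jF(\cdot,z')$. By
the implicit function theorem, the zero set of $F$ is covered by countably many graphs
of smooth functions $\theta=\theta_k(z')$. On each graph,
$z=Q\Phi_{\theta_k(z')}^{-1}z'$ is a smooth function of $z'$, and such a function maps
null sets to null sets.

Now fix $\theta\in\Theta$ and put $\mathcal L=\ker PL_\theta$. If $Q\mathcal L\ne X$,
the vectors $z$ in question lie in a proper subspace. Otherwise $V_h=V_H+\mathcal L$.
Since $L_\theta\mathcal L\perp V_H$, the value of $a(L_\theta x,x)$ for
$x\in\mathcal L$ depends only on $Qx$, and so defines a quadratic form on $X$. If this
form is nonzero, its zero set is null. If it is zero, then $L_\theta\mathcal L$ is
orthogonal to $\mathcal L+V_H=V_h$. In that case $r(x)=0$ and $z=z'$.
\end{proof}

\begin{theorem}\label{thm:factor}
Assume \eqref{eq:transversal}.
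\begin{enumerate}
\item[(a)] If $\gamma>1$, then $\lambda$ is not reachable.
\item[(b)] If $\lambda$ is simple with eigenfunction $u$ and $\gamma<1$, then $\lambda$
is attracting, and $\gamma$ is the exact local convergence factor:
\[
\limsup_{x\to u}\frac{\|r(x')\|_B}{\|r(x)\|_B}=\gamma,\qquad\|v\|_B^2=a(Bv,v).
\]
Here $x$ ranges over the possible iterates, $x'$ is the next iterate under the standard
rule, and both are scaled so that $a(x,Qu)=a(x',Qu)=\|Qu\|_a^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The linearized step.} Fix $u\in M\setminus\{0\}$ and put $q=Qu/\|Qu\|_a^2$. Every
iterate whose direction is close to that of $u$ can be scaled to lie in
\[
\mathcal M_\epsilon=\{x:\ \|x-u\|_a<\epsilon,\ a(x,q)=1,\ Pr(x)=0\}.
\]
Two consecutive iterates $x,x'\in\mathcal M_\epsilon$ satisfy
\begin{equation}\label{eq:step}
Qx'=\frac{Q(x-Br(x))}{1-a(Br(x),q)} .
\end{equation}
Let $y,y'$ be a second such pair. Put $\Delta=x-y$ and
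\[
s=P_ZL\Delta,\qquad\xi=P_M\Delta-a(P_M\Delta,q)u\in M\cap q^\perp,
\]
and define $\Delta',s',\xi'$ in the same way from $x'-y'$.

The map $r$ is smooth near $u$. Its derivative at $u$ is $L$, because $\theta$ is
stationary there. Hence $PL\Delta=O(\epsilon\|\Delta\|_a)$. Also $P_ML\Delta=0$, and
therefore $L\Delta=s+O(\epsilon\|\Delta\|_a)$. Applying $L^{-1}$ and using
$a(\Delta,q)=0$ gives
\begin{equation}\label{eq:Delta}
\Delta=\xi+L^{-1}s-a(L^{-1}s,q)u+O(\epsilon\|\Delta\|_a).
\end{equation}
For small $\epsilon$ it follows that $\|\Delta\|_a\approx\|s\|_a+\|\xi\|_a$. Subtracting
the two instances of \eqref{eq:step} gives
\[
Q\Delta'=Q\Delta-QBs+a(Bs,q)Qu+O(\epsilon\|\Delta\|_a).
\]
Insert \eqref{eq:Delta} on both sides. Since $P_Z$ annihilates $V_H+M$, and $Q$ is
injective on $M$, we obtain
\begin{align}
Gs'&=(G-B_Z)s+O\big(\epsilon(\|\Delta\|_a+\|\Delta'\|_a)\big),\label{eq:linear}\\
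\|\xi'-\xi\|_a&\lesssim\|s\|_a+\|s'\|_a+\epsilon(\|\Delta\|_a+\|\Delta'\|_a).\notag
\end{align}

\emph{Proof of (a).} Let $\Sigma$ be the set of points of $\mathcal M_\epsilon$ from which
some run stays in $\mathcal M_\epsilon$ forever. For two such runs write
$s=\sum_j\sigma_jz_j$. If $\epsilon$ is small, Lemma \ref{lem:cone} applies. It shows that
the linear map $\Delta\mapsto(\sigma_-,\xi)$ is injective on $\Sigma$ with Lipschitz
inverse. Since some $g_j<1/2$, its target has dimension at most
\[
(\dim Z-1)+(\dim M-1)=\dim X-2 .
\]
The cone generated by $Q\Sigma$ is therefore null in $X$.

Finitely many of these neighborhoods cover the directions in $M$. So there is a null
cone $\mathcal N\subset X$ such that every run converging to an eigenfunction in $M$ has
$Qw^{(\ell)}\in\mathcal N$ for some $\ell$. By Lemma \ref{lem:null}, the iterated
predecessors of $\mathcal N$ form a null cone. Its preimage under $Q$ is null in $V_h$.

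\emph{Proof of (b).} Now $G$ is invertible. If $v\in V_H+M$ and $Lv\in Z$, then
$GLv=P_Z(v-P_Mv)=0$, so $v\in M$. Thus $\lambda$ is a simple eigenvalue of the problem on
$V_H+M$. For $z\in X$ near $Qu$ with $a(z,q)=1$, the problem on $V_H+\spn\{z\}$ therefore
has a unique eigenfunction $x(z)$ near $u$ with $Qx(z)=z$, and $x(z)$ is smooth in $z$.
The other eigenfunctions are orthogonal to $x(z)$ in both inner products. So the
standard rule chooses $x(z)$ whenever $w^{(\ell)}$ is near $u$, and one step is a smooth
map fixing $u$.

Take $y=y'=u$. Here $\xi=0$, and $\|s\|_a\approx\|x-u\|_a\approx\|z-Qu\|_a$. The variables
$z$ and $s$ both range over spaces of dimension $\dim X-1$, so $s$ is a local coordinate.
By \eqref{eq:linear},
\[
s'=(I-G^{-1}B_Z)s+O(\|s\|_a^2),\qquad r(x)=s+O(\|s\|_a^2).
\]
The operator $I-G^{-1}B_Z$ is self-adjoint for $a(B_Z\,\cdot,\cdot)$ with eigenvalues
$1-1/g_j$. Its norm is $\gamma$, which proves both assertions.
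\end{proof}

\begin{theorem}\label{thm:criterion}
Let $\bar\lambda_i>\bar\lambda_{i-1}$ satisfy \eqref{eq:transversal}.
\begin{enumerate}
\item[(a)] If $\lambda_{i-1,H}\ge\bar\lambda_i$, then $\bar\lambda_i$ is not reachable
for any $B$.
\item[(b)] If $\lambda_{i-1,H}<\bar\lambda_i$ and $\bar\lambda_i$ is simple, then it is
attracting when $B$ is replaced by $\omega B$ with $\omega>0$ small enough.
\item[(c)] If $\nu(2)\ge i-1$, $\bar\lambda_i$ is simple and $B\le I$, then
$\bar\lambda_i$ is attracting. If $B=I$ and $\nu(t)<i-1$ for some $t\in(0,2)$, then it is
not reachable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:inertia} with $t=1$, the operator $G$ is positive definite exactly when
$\lambda_{i-1,H}<\bar\lambda_i$. In case (a), some $g_j\le0$. In case (b),
$G>\omega B_Z/2$ for small $\omega$. In the first part of (c), the lemma gives
$G>I/2\ge B_Z/2$. In the second part it gives some $g_j\le1-1/t<1/2$. Each claim now
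follows from Theorem \ref{thm:factor}.
\end{proof}

\section{The application to second order elliptic eigenvalue problem}
We return to the finite element spaces of Section 2. Theorems \ref{thm:lower} and
\ref{thm:criterion} show that a reachable eigenvalue must have a wide gap below it.
There is room for only a few such gaps.

\subsection{The number of reachable eigenvalues}
\begin{lemma}\label{lem:gaps}
Fix $c>0$. At most $CN_H^{2p/(d+2p)}$ indices $i\ge2$ satisfy
\begin{equation}\label{eq:gap}
\bar\lambda_{i-1}\le C_0H^{-2},\qquad
\bar\lambda_i\ge\bar\lambda_{i-1}\big(1+c(\bar\lambda_{i-1}H^2)^p\big).
\end{equation}
\end{lemma}
\begin{proof}
With $\kappa=\bar\lambda_{i-1}H^2\le C_0$, condition \eqref{eq:gap} implies
\[
\bar\lambda_{i-1}^{-p}-\bar\lambda_i^{-p}
\ge\bar\lambda_{i-1}^{-p}\frac{c\kappa^p}{1+c\kappa^p}\gtrsim H^{2p}.
\]
The sum of the left-hand side over all $i>n$ is at most
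$\bar\lambda_n^{-p}\lesssim n^{-2p/d}$. So the number of indices is at most
$n+CH^{-2p}n^{-2p/d}$. Choose $n=\lceil H^{-2pd/(d+2p)}\rceil$.
\end{proof}

\begin{theorem}\label{thm:count}
Assume (A1) and (A2). At most $CN_H^{2p/(d+2p)}$ distinct fine eigenvalues are reachable
by Algorithm \ref{alg}, even if $B$ is chosen separately for each of them.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:residual}, every eigenvalue satisfies \eqref{eq:transversal}. Let
$\bar\lambda_i>\bar\lambda_{i-1}$ be reachable, with $i\ge2$. Theorem
\ref{thm:criterion}(a) gives $\lambda_{i-1,H}<\bar\lambda_i$, and in particular
$i-1\le N_H$. Then \eqref{eq:basic} and \eqref{eq:lower} give \eqref{eq:gap} with $c=c_1$.
Apply Lemma \ref{lem:gaps}.
\end{proof}

\begin{corollary}
Under (A1) and (A2), if $m$ distinct eigenvalues are reachable, then
$N_H\gtrsim m^{1+d/(2p)}$.
\end{corollary}

\begin{remark}
For $p=1$, Theorem \ref{thm:count} remains true if (A1) is replaced by
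$\mathcal A\in W^{1,\infty}$, which is the class of coefficients in \cite{DWXZ}. For
$v\in V_H$, apply (A2) with $\psi=v$. Integration by parts gives
$|a(v,\phi)|\lesssim\|v\|_a\|v\|_b$, and hence
\[
\|(I-\lambda T)v\|_a\ge H(c\lambda\|v\|_b-C\|v\|_a).
\]
So there is a constant $\lambda_*$ such that \eqref{eq:residual} holds whenever
$\lambda\ge\lambda_*$ and $\lambda\|v\|_b^2\ge\frac12\|v\|_a^2$. This yields
\eqref{eq:transversal} above $\lambda_*$. It also yields \eqref{eq:lower} above
$\lambda_*$, since the case $\beta<1/2$ in its proof is immediate. By \eqref{eq:basic},
only boundedly many eigenvalues lie below $\lambda_*$.
\end{remark}

\begin{remark}
The obstruction can occur at the bottom of the spectrum. Consider the test problem of
\cite{DWXZ}, the Laplacian on the unit square, with linear elements on nested meshes.
Here $\lambda_2=\lambda_3=5\pi^2$, $\bar\lambda_3\le5\pi^2+Ch^2$, and
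$\lambda_{2,H}\ge5\pi^2+cH^2$ by \eqref{eq:lower}. Once $h/H$ is below a fixed constant,
$\bar\lambda_3$ either equals $\bar\lambda_2$ or is not reachable, however small $H$ is.
This is consistent with \cite{DWXZ}, whose estimate depends on the gap and whose
single-eigenpair tests use the simple eigenvalues $\lambda_1$ and $\lambda_4$.
\end{remark}

\subsection{Sharpness of the exponent}
\begin{theorem}\label{thm:sharp}
Let $\Omega=(0,\pi)^d$, $\rho=1$ and
$\mathcal A=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$. For every $\varepsilon\in(0,1)$
there are $c,H_0>0$ with the following property. For each $H\le H_0$ there is a set of
$\alpha\in[1,2]^d$ of measure at least $1-\varepsilon$ on which, for every $V_h$ satisfying
(A2) and every $B\le I$, at least $cN_H^{2p/(d+2p)}$ fine eigenvalues are simple and
attracting.
\end{theorem}
\begin{proof}
\emph{Isolated eigenvalues are attracting.} The eigenfunctions of \eqref{eq:evp} are
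products of sines, with eigenvalues $\lambda(n)=\sum_k\alpha_kn_k^2$, $n\in\mathbb N^d$.
If $y$ is a combination of those with eigenvalue at most $\Lambda$, then
$|y|_{H^{p+1}}^2\lesssim\Lambda^p\|y\|_a^2$. Extend $P$ to the projection of $V$ onto
$V_H$. Lagrange interpolation gives
\[
\|y-Py\|_a^2\le\zeta\|y\|_a^2,\qquad\zeta=C_1(\Lambda H^2)^p .
\]
Let $\lambda_j\le\Lambda$ and $f\in\spn\{u_1,\dots,u_j\}$. Define $y\in V$ by
$a(y,v)=b(f,v)$ for all $v\in V$, and let $f_h$ be the $b$-orthogonal projection of $f$
onto $V_h$. Then $Tf_h$ is the projection of $y$ onto $V_h$. Consequently,
\[
\|f_h\|_b^2\le\lambda_j\|y\|_a^2,\qquad PTf_h=Py,\qquad\|QTf_h\|_a\le\|y-Py\|_a .
\]
For any $\lambda>0$ and $t\ge1$, the form \eqref{eq:K} therefore satisfies
\begin{equation}\label{eq:test}
\mathcal K_t(f_h)\le\big(\lambda_j-(1-t\zeta)\lambda\big)\|y\|_a^2 .
\end{equation}
If the bracket is negative, then $\mathcal K_t$ has index at least $j$. For $t=1$ and
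$\zeta<1$ this gives $\lambda_{j,H}\le\lambda_j/(1-\zeta)$.

Suppose that $2\zeta\Lambda\le\delta\le\Lambda$. Let $\lambda_i\le\Lambda$ be a simple
eigenvalue whose distance from all the others exceeds $\delta$. Then
\[
\bar\lambda_i\le\frac{\lambda_i}{1-\zeta}\le\lambda_i+\delta<\lambda_{i+1}\le\bar\lambda_{i+1}.
\]
If $i\ge2$, then also $\lambda_{i-1}<(1-2\zeta)\lambda_i$, so that
$\bar\lambda_{i-1}\le\lambda_{i-1}/(1-\zeta)<\bar\lambda_i$. Thus $\bar\lambda_i$ is simple.
Using \eqref{eq:test} with $t=2$, $j=i-1$ and $\lambda=\bar\lambda_i$ gives
$\nu(2)\ge i-1$. By Lemma \ref{lem:residual} and Theorem \ref{thm:criterion}(c),
$\bar\lambda_i$ is attracting.

\emph{Many eigenvalues are isolated.} Let $R\in\mathbb N$, $\Lambda=2dR^2$ and
$\delta=\vartheta R^{2-d}$, where $\vartheta\le1$ will be chosen below. Call
$n\in\{1,\dots,R\}^d$ bad if $|\lambda(n)-\lambda(n')|\le\delta$ for some $n'\ne n$. Since
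$\lambda(n)\le\Lambda\le6R^2$, such an $n'$ lies in $\{1,\dots,3R\}^d$.

Suppose that $n$ and $n'$ differ in exactly $s$ coordinates. The set of $\alpha$ with
$|\lambda(n)-\lambda(n')|\le\delta$ has measure at most
\[
\frac{2\delta}{\max_k|n_k^2-n_k'^2|}\le2\delta\prod_{k:\,n_k\ne n_k'}|n_k^2-n_k'^2|^{-1/s}.
\]
Factoring the difference of squares gives
\[
\sum_{1\le j\ne j'\le3R}|j^2-j'^2|^{-1/s}\le2\Big(\sum_{l\le6R}l^{-1/s}\Big)^2\lesssim
\begin{cases}\log^2(6R),&s=1,\\R^{2-2/s},&s\ge2.\end{cases}
\]
Summing over all pairs, the average over $\alpha$ of the number of bad $n$ is at most
\[
C\delta\Big(R^{d-1}\log^2(6R)+\sum_{s=2}^dR^{d-s}R^{2s-2}\Big)
\le C_2\delta R^{2d-2}=C_2\vartheta R^d .
\]
Take $\vartheta=\min\{1,\varepsilon/(2C_2)\}$. By Markov's inequality, for a set of $\alpha$
of measure at least $1-\varepsilon$, at least $R^d/2$ indices $n$ are not bad.

Finally, $2\zeta\Lambda\le\delta$ is a condition of the form
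$R^{d+2p}\le c'\vartheta H^{-2p}$. For small $H$, the largest integer satisfying it has
$R\approx H^{-2p/(d+2p)}$. Then $R^d\approx N_H^{2p/(d+2p)}$.
\end{proof}

\subsection{Batches of consecutive eigenpairs}
The batch form of Algorithm \ref{alg}, as in \cite[Section 5]{PASE}, starts from a
$k$-dimensional space $W$ with $W\cap V_H=\{0\}$. It chooses $k$ orthogonal eigenfunctions
$x_1,\dots,x_k$ of the problem on $V_H+W$, and replaces $W$ by $\spn\{x_j-Br(x_j)\}$. A
\emph{batch} is a space
\[
U=\spn\{\bar u_i,\dots,\bar u_{i+k-1}\}
\]
that splits no multiple eigenvalue. Call it \emph{stable} if, for every $\epsilon>0$, there
is a set of initial spaces $W$ of positive outer measure in the Grassmannian from which
some run keeps $\spn\{x_1,\dots,x_k\}$ within angle $\epsilon$ of $U$ at every step. Any
local contraction estimate implies stability in this sense.

\begin{theorem}\label{thm:batch}
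Assume $p=1$, (A1) and (A2). There are $c,c_2>0$, independent of $k$ and $B$, such that
every stable batch with $i\ge2$ and $\bar\lambda_{i+k-1}\le c_2H^{-2}$ satisfies
\eqref{eq:gap}. Hence, if $\bar\lambda_m\le c_2H^{-2}$, any partition of the first $m$
eigenpairs into stable batches has at most $CN_H^{2/(d+2)}$ parts.
\end{theorem}
\begin{proof}
\emph{Step 1: a residual bound.} Put $\Lambda=\bar\lambda_{i+k-1}$ and
$\lambda=\bar\lambda_{i-1}$. Let $v=v_H+y$ with $v_H\in V_H$ and $y\in U$, and set
$f=\lambda v-T^{-1}y$. Let $\psi$ be the elementwise mean of $f$, and let $\phi$ be the sum
of the functions given by (A2). Since $p=1$, we have $a(v_H,\phi)=0$, and so
$-a((I-\lambda T)v,\phi)=b(f,\phi)$. With $\|f-\psi\|_0\lesssim H\|f\|_a$ this gives
\begin{equation}\label{eq:batchres}
\|(I-\lambda T)v\|_a\ge H(c\|f\|_b-CH\|f\|_a).
\end{equation}
If $v=0$, then $f\in U$ and $\|f\|_a^2\le\Lambda\|f\|_b^2$. For small $c_2\le C_0$,
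\eqref{eq:batchres} then forces $y=0$. Thus $U\cap V_H=\{0\}$.

Next let $v\perp U$, $\|v\|_a=1$ and $\beta=\lambda\|v\|_b^2\ge1/2$. The two terms of $f$ are
orthogonal in both inner products, so
\[
\|f\|_b^2=\lambda\beta+\|T^{-1}y\|_b^2,\qquad
\|f\|_a^2\le\lambda^2+\Lambda\|T^{-1}y\|_b^2\le2\Lambda\|f\|_b^2 .
\]
For small $c_2$, \eqref{eq:batchres} yields
\begin{equation}\label{eq:batchres2}
\|(I-\lambda T)v\|_a^2\gtrsim\lambda H^2\beta .
\end{equation}

\emph{Step 2: stability forces positivity.} For $i\le j<i+k$ put $L_j=I-\bar\lambda_jT$,
which is invertible on $U^\perp$. Let $Z=(V_H+U)^\perp$, $G_j=P_ZL_j^{-1}|_Z$ and
$B_Z=P_ZB|_Z$. We claim that stability implies $G_i>0$. As in Section 3, the constants in
this step may depend on all the data.

For rows $\mathbf x,\mathbf y$ of $k$ functions, write $a(\mathbf x,\mathbf y)$ and
$b(\mathbf x,\mathbf y)$ for the matrices of inner products. Put
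\[
\mathbf u=(\bar u_i,\dots,\bar u_{i+k-1}),\qquad
\mathbf q=Q\mathbf u\,a(Q\mathbf u,Q\mathbf u)^{-1},\qquad
\mathbf r(\mathbf x)=\mathbf x-T\mathbf x\,b(\mathbf x,\mathbf x)^{-1}a(\mathbf x,\mathbf x).
\]
Then $\mathbf r(\mathbf xC)=\mathbf r(\mathbf x)C$ for invertible matrices $C$. For the
eigenfunctions chosen by the algorithm, $\mathbf r$ has columns $r(x_j)$. Represent each
space near $U$ by the basis $\mathbf x$ with $a(\mathbf q,\mathbf x)=I$. Consecutive iterates
then satisfy
\[
P\mathbf r(\mathbf x)=0,\qquad
Q\mathbf x'=Q(\mathbf x-B\mathbf r(\mathbf x))\big(I-a(\mathbf q,B\mathbf r(\mathbf x))\big)^{-1}.
\]
The derivative of $\mathbf r$ at $\mathbf u$ vanishes on $U^k$ and acts as $L_j$ on the
$j$-th column of $(U^\perp)^k$.

Let $\Delta$ be the difference of two iterates within distance $\epsilon$ of $\mathbf u$,
and put $s_j=P_ZL_j\Delta_j$. As in the derivation of \eqref{eq:Delta},
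\[
P_{U^\perp}\Delta_j=L_j^{-1}s_j+O(\epsilon\|\Delta\|_a).
\]
The relation $a(\mathbf q,\Delta)=0$ determines $P_U\Delta$ from $P_{U^\perp}\Delta$, so
$\|\Delta\|_a\approx\sum_j\|s_j\|_a$. Subtracting the two step relations and applying $P_Z$
gives
\[
G_js_j'=(G_j-B_Z)s_j+O\big(\epsilon(\|\Delta\|_a+\|\Delta'\|_a)\big).
\]
Suppose that $G_i$ is not positive definite. Diagonalize each pair $(G_j,B_Z)$ and apply
Lemma \ref{lem:cone} with $\xi=0$. The starting points $\mathbf x$ of runs that stay near
$\mathbf u$ then form a Lipschitz image of a subset of $\mathbb R^{k\dim Z-1}$. The
$k$-dimensional subspaces of $X$ form a manifold of dimension $k\dim Z$. So
$QW=\spn Q\mathbf x$ is confined to a null set. Since $W\mapsto QW$ is a submersion, so is
$W$. This contradicts stability and proves the claim.

\emph{Step 3: positivity forces a gap.} Let $M\subset U$ be the eigenspace of
$\bar\lambda_i$. Apply Lemma \ref{lem:inertia} with $t=1$ and with $V_H+(U\cap M^\perp)$ as
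the coarse space. Since $G_i>0$, the form $a(L_iv,v)$ is negative definite on an
$(i-1)$-dimensional subspace of $V_H+U$. The space $U$ is invariant under $L_i$, and $L_i\ge0$
on it. Projecting onto $U^\perp$, we may therefore take this subspace orthogonal to $U$.

Choose $v$ in it, orthogonal to $\bar u_1,\dots,\bar u_{i-2}$, with $\|v\|_a=1$. Then
$\beta=\lambda\|v\|_b^2>\lambda/\bar\lambda_i$. As in the proof of Theorem \ref{thm:lower},
$1-\beta\ge\|(I-\lambda T)v\|_a^2$. If $\beta<1/2$, then $\bar\lambda_i>2\lambda$. Otherwise
\eqref{eq:batchres2} gives $\bar\lambda_i/\lambda>1/\beta\ge1+c\lambda H^2$. In both cases
\eqref{eq:gap} holds. The bound on the number of batches follows from Lemma \ref{lem:gaps}.
\end{proof}

\section{Concluding remarks}
The eigenpair-wise augmented subspace method can reach an eigenvalue only if the coarse
space places all the preceding eigenvalues below it. Under (A1) and (A2), this limits the
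number of reachable eigenvalues to order $N_H^{2p/(d+2p)}$, and that order is attained.
Exact linear solves do not remove the limit. A higher coarse degree raises the exponent,
although it does not improve the order $H^2$ in the estimate of \cite{DWXZ}. For $p=1$,
stable batches covering $m$ resolved eigenpairs have average size at least
$c\,m\,N_H^{-2/(d+2)}$. Our proofs do not cover graded coarse meshes, nonlinear inner solvers
such as conjugate gradients, or variants that retain earlier iterates or discard the edges
of overlapping batches.

\end{document}
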